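# AN ASYMPTOTICALLY OPTIMAL THREE-TERM RECURRENCE USING A MEAN VALUE MODEL FOR LARGE-SCALE CONVEX OPTIMIZATION WITH A GAUSSIAN MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** *On a convex quadratic function, the short recurrence of conjugate gradients does as well as minimization over all previous gradients. We prove an analogue for non-quadratic functions $f(x)=\varphi(x)+\psi(Ax)$. Here $\varphi$ is uniformly convex, $\psi$ is convex with Lipschitz gradient, both are known, and $A$ is an $m\times n$ Gaussian matrix independent of them. The number $N$ of iterations is fixed, while $m$ and $n$ grow proportionally. We construct a three-term recurrence which carries two vectors and uses one product with $A$ and one with $A^T$ per iteration. Up to an error which vanishes in probability, it reaches the lowest function value attainable in $N$ iterations by any method that accesses $A$ through such products. The competing method may have unlimited storage and use $o(n)$ products per iteration. The recurrence is determined in advance by averaging the proximal maps of $\varphi$ and of the conjugate of $\psi$. A second version, independent of $N$, is optimal in the same sense for the distance to the minimizer, and its error is given by a scalar recursion. Without uniform convexity, the first result holds within any prescribed tolerance against methods with bounded output.*

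**Keywords:** Large-scale convex optimization, Three-term recurrence, Conjugate gradient algorithms, Average-case complexity, Approximate message passing

## 1. Introduction

When the number of variables in the problem

$$\min_{x\in R^n} f(x) \tag{1.1}$$

is large, methods which keep only a few vectors are attractive. Among them are the three-term conjugate gradient methods

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+a_ks_k+b_ky_k, \tag{1.2}$$

where $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Andrei [1] obtains $a_k$ and $b_k$ from a quadratic model in which an unknown squared cosine is replaced by its mean value, a device also used by Yuan and Stoer [22]. He reports that the resulting algorithm, TTSCAL, is faster on a large test collection than limited memory BFGS and truncated Newton codes. Two questions arise. Can the replacement of unknown quantities by mean values be made exact for large problems? Must a short recurrence lose anything, iteration for iteration, against a method which remembers everything?

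For quadratic functions the second question is answered by the optimality property of Hestenes and Stiefel [14]. Pedregosa and Scieur [19] found average-case optimal momentum methods for random quadratics, and Simchowitz [20] proved lower bounds of optimal order for quadratics under arbitrary adaptive queries. Beyond quadratics, classical conjugate gradient methods need not improve on steepest descent [10], although safeguarded versions attain the optimal worst-case order [16].

Several results concern random non-quadratic functions. Benning and Döring [6] showed that gradient span methods make asymptotically deterministic progress on them. Montanari [17] and El Alaoui, Montanari and Sellke [13] optimized spin glasses by message passing with martingale increments. Huang and Sellke [15] proved that the limiting value of these algorithms is optimal among Lipschitz algorithms. Closest to our subject are Celentano, Montanari and Wu [9] and Montanari and Wu [18]. They proved that Bayes approximate message passing (AMP) is optimal at each iteration for *estimating a planted signal*, among first-order methods built from Lipschitz maps.

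In this paper we consider the *minimization* of

$$f(x)=\varphi(x)+\psi(Ax), \tag{1.3}$$

where $\varphi$ is uniformly convex, $\psi$ is convex and smooth, and $A$ is a Gaussian matrix independent of both. Neither function has to be separable. We use the recurrence

$$v_j=J_j\left(c_jv_{j-2}+Sv_{j-1}\right),\qquad v_{-1}=v_{-2}=0, \tag{1.4}$$

in which $v_{2k}=x_k$ are the iterates, $v_{2k+1}=u_k$ are dual vectors, $Sx=Ax$ and $Su=-A^Tu$. The scalars $c_j$ and the maps $J_j$ do not depend on $A$. The three terms in (1.4) are consecutive primal and dual vectors, so in general the method is not of the form (1.2).

Our main result states that, for each fixed $N$, these scalars and maps can be chosen so that

$$f(\hat x)\ \ge\ f(x_N)+\frac{\mu}{4}\|\hat x-x_N\|^2-O_P\left(\sqrt{r/n}\right) \tag{1.5}$$

as the dimensions of $A$ grow proportionally. Here $\mu$ is the modulus of convexity of $\varphi$, and $\hat x$ is the output of any method which performs $N$ iterations with $r=o(n)$ products by $A$ and by $A^T$ in each. This includes (1.2), BFGS with full memory, and exact line searches. Thus, for this class, mean values lead to an optimal method and additional storage gives no asymptotic gain. To our knowledge, the best value attainable in a given number of iterations was not previously known for non-quadratic problems of the form (1.3).

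Section 2 introduces the mean value model which determines $c_j$ and $J_j$. Section 3 states the algorithm. Section 4 proves its optimality, first for uniformly convex functions and then, within a tolerance, for general convex functions. Section 5 compares it with known methods.

## 2. The mean value model

We consider a sequence of problems (1.3) indexed by $n$. Assume that there are constants $\mu,L>0$ and $K\ge1$, independent of $n$, such that:

(i) *The functions $\varphi:R^n\to R\cup\{+\infty\}$ and $\psi:R^m\to R$ are deterministic. The function $\varphi-\frac\mu2\|\cdot\|^2$ is closed and convex, $\psi$ is convex with $L$-Lipschitz gradient, $\varphi(0)-\inf\varphi\le K$ and $\psi(0)-\inf\psi\le K$.*

(ii) *$n/K\le m\le Kn$, and the entries of $A\in R^{m\times n}$ are independent $N(0,1/n)$ variables.*

An example is

$$f(x)=\frac\mu2\|x\|^2+\frac{\lambda}{\sqrt n}\|x\|_1+\frac1n\sum_{i=1}^m\ell_i\left(\sqrt n\,(Ax)_i\right),\qquad\lambda\ge0, \tag{2.1}$$

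with least squares, Huber or logistic losses $\ell_i$ whose responses are bounded and do not depend on $A$.

Put $\nu=\min(\mu,1/L)$ and $C=K/\nu$. We regard $R^n$ and $R^m$ as orthogonal summands of $R^{n+m}$, so that $S^T=-S$. The conjugate function $\psi^*$ is uniformly convex with modulus $1/L$, and $\psi^*(0)-\inf\psi^*=\psi(0)-\inf\psi$. The subgradient inequality between $v$ and $0$ therefore gives

$$w^Tv\ge\frac\nu2\|v\|^2-K\qquad\text{if } w\in\partial\varphi(v)\text{ or } w\in\partial\psi^*(v). \tag{2.2}$$

Call a set-valued operator $T$ *regular* if $T-\nu I$ is maximal monotone. Both $\partial\varphi$ and $\partial\psi^*$ are regular. We use Minty's theorem [4] in the following form. For $c\ge0$, the operator $T$ is regular if and only if $J=(T+cI)^{-1}$ is single-valued, is defined everywhere, and satisfies

$$(J(p)-J(p'))^T(p-p')\ge(c+\nu)\|J(p)-J(p')\|^2. \tag{2.3}$$

In particular $J$ is monotone and $1/\nu$-Lipschitz, and

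$$\|J(p)-v\|\le\|p-w-cv\|/\nu\qquad\text{whenever } w\in Tv. \tag{2.4}$$

The model of (1.4) replaces the new information in each matrix product by a Gaussian vector. Let $\zeta_1,\zeta_2,\dots$ be independent $N(0,I/n)$ vectors, with $\zeta_j\in R^n$ for even $j$ and $\zeta_j\in R^m$ for odd $j$. Given maps $J_j$ and numbers $c_j,\tau_j\ge0$, define

$$\bar p_j=\bar w_{j-2}+c_j\bar v_{j-2}+\tau_{j-1}\zeta_j,\qquad \bar v_j=J_j(\bar p_j),\qquad \bar w_j=\bar p_j-c_j\bar v_j. \tag{2.5}$$

Here $\zeta_0$ and all quantities with negative index are zero. With $\Delta_j=\bar v_j-\bar v_{j-2}$ we have

$$\bar w_j-\bar w_{j-2}=\tau_{j-1}\zeta_j-c_j\Delta_j. \tag{2.6}$$

We call the data $(J_j,c_j,\tau_j)_{0\le j\le D}$ *consistent* if each $J_j$ is $1/\nu$-Lipschitz, $c_j\le C$, $\tau_j^2\le4C$, and

$$E[\Delta_j\mid\zeta_1,\dots,\zeta_{j-1}]=0,\qquad 2\le j\le D, \tag{2.7a}$$

$$E\|\Delta_j\|^2=\tau_j^2,\qquad 0\le j\le D, \tag{2.7b}$$

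$$E\,\zeta_j^T\Delta_j=c_{j-1}\tau_{j-1},\qquad 1\le j\le D. \tag{2.7c}$$

The idea of making the iterates a martingale comes from [13, 17].

Now fix $N$, and let $D=2N+1$ and $c_D=0$. Starting from $T_{2N}=\partial\varphi$ and $T_{2N+1}=\partial\psi^*$, define backwards

$$J_j=(T_j+c_jI)^{-1},\qquad M_j(p)=E\,J_j(p+\tau_{j-1}\zeta_j),\qquad T_{j-2}=M_j^{-1}-c_jI, \tag{2.8}$$

where the last two formulas are used for $j\ge2$. This is a resolvent average in the sense of [3]. By Jensen's inequality $M_j$ inherits (2.3) from $J_j$. Hence every $T_j$ is regular and every $J_j$ is well defined.

**Proposition 2.1.** *Under assumptions (i) and (ii), for every $N$ there exist $c_0,\dots,c_{2N}$ and $\tau_0,\dots,\tau_{2N+1}$ for which the data (2.8) are consistent.*

**Proof.** Condition (2.7a) holds for all values of the parameters. Indeed, $\bar w_{j-2}\in T_{j-2}\bar v_{j-2}$, which by (2.8) means that $M_j(\bar w_{j-2}+c_j\bar v_{j-2})=\bar v_{j-2}$.

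Put
$$t_j=(E\|\Delta_j\|^2)^{1/2}\quad(j\le D),\qquad \gamma_j=E\,\zeta_{j+1}^T\Delta_{j+1}\quad(j<D).$$
We first show that these depend continuously on $(c,\tau)$. For $j=2N$ and $j=2N+1$, (2.4) shows that $J_j(p)$ is continuous in the parameters. Suppose that this is true for some $j\ge2$. The uniform Lipschitz bound and dominated convergence make it true for $M_j$.

Let a sequence of parameters, marked by a superscript $i$, converge to $(c,\tau)$. Put $v=J_{j-2}(p)$ and $p'=p+(c_j-c_{j-2})v$, so that $M_j(p')=v$. Then $v^i=M_j^i(p')\to v$ and $p'-c_j^iv^i\in T_{j-2}^iv^i$. By (2.4),
$$\|J_{j-2}^i(p)-v^i\|\le\|p-p'+(c_j^i-c_{j-2}^i)v^i\|/\nu\to0 .$$
So all the $J_j$ are continuous in the parameters. By dominated convergence, so are $t_j$ and $\gamma_j$.

The vectors $z=\bar w_{j-1}+c_{j+1}\bar v_{j-1}$ and $\bar v_{j-1}$ are independent of $\zeta_{j+1}$. Hence
$$\gamma_j=E\,\zeta_{j+1}^T\left[J_{j+1}(z+\tau_j\zeta_{j+1})-J_{j+1}(z)\right].$$
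Since $E\|\zeta_{j+1}\|^2\le K$, (2.3) yields

$$0\le\gamma_j\le C\tau_j. \tag{2.9}$$

Consider the compact convex set defined by $0\le c_j\le C$, $\tau_j\ge0$ and $\|\tau\|\le3\sqrt C$. Send $c_j$ to the projection of $c_j+\gamma_j-c_j\tau_j$ onto $[0,C]$, and send $\tau$ to the projection of $t$ onto the ball of radius $3\sqrt C$. By Brouwer's theorem this map has a fixed point.

At that point $\gamma_j=c_j\tau_j$. This is immediate when $0<c_j<C$, and it follows from (2.9) when $c_j$ is $0$ or $C$. Thus (2.7c) holds. Also $\tau=\theta t$ for some $\theta\in(0,1]$.

It remains to show that the projection of $t$ is inactive. From (2.6) and (2.7a),
$$E\,\bar w_j^T\bar v_j-E\,\bar w_{j-2}^T\bar v_{j-2}=E(\tau_{j-1}\zeta_j-c_j\Delta_j)^T\Delta_j=c_{j-1}\tau_{j-1}^2-c_jt_j^2 .$$
This also holds for $j=0,1$, because the vectors with index $j-2$ are then zero. Summing over $j$ and using $c_D=0$, we get

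$$E\,\bar w_{2N}^T\bar v_{2N}+E\,\bar w_{2N+1}^T\bar v_{2N+1}=\sum_{j=0}^{2N}c_j(\tau_j^2-t_j^2)\le0. \tag{2.10}$$

By (2.7a), $\|t\|^2=E\|\bar v_{2N}\|^2+E\|\bar v_{2N+1}\|^2$. Now (2.2) and (2.10) give $\|t\|^2\le4C$. Hence $\tau=t$, which is (2.7b). ■

There is a second choice of data, which does not depend on $N$. For $a,b\ge0$ put $X=(\partial\varphi+aI)^{-1}$ and $U=(\partial\psi^*+bI)^{-1}$. Let $\zeta\in R^n$ and $\zeta'\in R^m$ be $N(0,I/n)$ vectors, and consider the system

$$q=E\|X(\sqrt\sigma\zeta)\|^2,\qquad \sigma=E\|U(\sqrt q\zeta')\|^2, \tag{2.11a}$$

$$b\sqrt\sigma=E\,\zeta^TX(\sqrt\sigma\zeta),\qquad a\sqrt q=E\,\zeta'^TU(\sqrt q\zeta'). \tag{2.11b}$$

Systems of this kind are known to describe the minimizer [12, 21]. Given a solution, define

$$X_t(p)=E\,X(p+\sqrt{\sigma-t}\,\zeta),\qquad \Phi(t)=E\|X_t(\sqrt t\zeta)\|^2,\qquad 0\le t\le\sigma,$$

$$U_t(p)=E\,U(p+\sqrt{q-t}\,\zeta'),\qquad \Psi(t)=E\|U_t(\sqrt t\zeta')\|^2,\qquad 0\le t\le q.$$

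Starting from $q_{-1}=\sigma_{-1}=0$, let

$$q_k=\Phi(\sigma_{k-1}),\qquad \sigma_k=\Psi(q_k),\qquad k\ge0, \tag{2.12}$$

and take

$$\begin{aligned}J_{2k}&=X_{\sigma_{k-1}},& c_{2k}&=a,& \tau_{2k}^2&=q_k-q_{k-1},\\ J_{2k+1}&=U_{q_k},& c_{2k+1}&=b,& \tau_{2k+1}^2&=\sigma_k-\sigma_{k-1}.\end{aligned} \tag{2.13}$$

Finally, put $\rho=\Phi'(\sigma)\Psi'(q)$, using left derivatives. If $q\sigma=0$, put $\rho=0$.

**Proposition 2.2.** *Under assumptions (i) and (ii), the system (2.11) has a nonnegative solution with $a,b\le C$ and $q+\sigma\le4C$. For such a solution the data (2.13) are consistent for every $D$. Moreover, for $k\ge0$,*

$$q-q_k\le q\rho^k,\qquad \sigma-\sigma_k\le CLq\rho^k,\qquad \rho\le\rho_0:=\left(1+\sqrt{\mu/L}\right)^{-2}. \tag{2.14}$$

**Proof.** Use the map from the preceding proof, with $(a,b)$ in place of $c$ and $(\sqrt q,\sqrt\sigma)$ in place of $\tau$. Let $t_1^2,t_2^2$ be the right-hand sides in (2.11a). At a fixed point (2.11b) holds and $(\sqrt q,\sqrt\sigma)=\theta t$ with $\theta\le1$.

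Apply (2.2) to $v=X(\sqrt\sigma\zeta)$, $w=\sqrt\sigma\zeta-av$, and to $v=U(\sqrt q\zeta')$, $w=\sqrt q\zeta'-bv$. Adding the expectations gives
$$\frac\nu2\|t\|^2-2K\le a(q-t_1^2)+b(\sigma-t_2^2)\le0 .$$
So $\|t\|^2\le4C$, the projection is inactive, and (2.11a) holds.

Let $B_t$ be a Brownian motion with covariance $tI/n$. Then $X_t(B_t)=E[X(B_\sigma)\mid B_t]$ is a martingale. Hence $\Phi$ is nondecreasing and $\Phi(\sigma)=q$. In the same way $\Psi$ is nondecreasing and $\Psi(q)=\sigma$. The sequences (2.12) are therefore well defined and nondecreasing.

For the data (2.13), the model reads $\bar p_j=\bar p_{j-2}+\tau_{j-1}\zeta_j$. Thus $(\bar p_{2k})_k$ has the law of $(B_{\sigma_{k-1}})_k$, which proves (2.7a) and (2.7b) for even $j$. To check (2.7c), suppose $\sigma>0$ and let $z=\bar p_{2k}+\sqrt{\sigma-\sigma_{k-1}}\,\zeta$, with $\zeta$ independent of the model. Since $E[\zeta_{2k}\mid z]=\tau_{2k-1}z/\sigma$,
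$$E\,\zeta_{2k}^T\Delta_{2k}=E\,\zeta_{2k}^TX(z)=\frac{\tau_{2k-1}}\sigma E\,z^TX(z)=b\,\tau_{2k-1}.$$
If $\sigma=0$, both ends are zero. Odd indices are treated in the same way.

If $q\sigma=0$, then $q_k=q$ and $\sigma_k=\sigma$ for all $k\ge0$, so (2.14) holds. Otherwise let $\sum_lH_l$ be the expansion of $X(\sqrt\sigma\zeta)$ into Hermite components of degree $l$. Then $\Phi(t)=\sum_l(t/\sigma)^lE\|H_l\|^2$. So $\Phi$ is convex and, with $X'$ denoting the Jacobian,

$$\Phi'(\sigma)=\frac1nE\|X'(\sqrt\sigma\zeta)\|_F^2\le\frac{E\operatorname{tr}X'(\sqrt\sigma\zeta)}{n(a+\mu)}=\frac b{a+\mu}. \tag{2.15}$$

The inequality follows from (2.3) with $\mu$ in place of $\nu$. The last equality is (2.11b) after Gaussian integration by parts. Likewise $\Psi$ is convex and $\Psi'(q)\le a/(b+1/L)\le CL$.

Convexity gives $\sigma-\sigma_k\le\Psi'(q)(q-q_k)$ and $q-q_{k+1}\le\Phi'(\sigma)(\sigma-\sigma_k)$. This proves the first two bounds in (2.14). If $ab=0$, then $\rho=0$. Otherwise $b\le1/(a+\mu)$ gives $ab\le1$, and $\rho$ is at most the reciprocal of
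$$\left(1+\frac\mu a\right)\left(1+\frac1{Lb}\right)\ge\left(1+\sqrt{\frac{\mu}{Lab}}\right)^2\ge\frac1{\rho_0}.\qquad ■$$

**Remark 2.1.** For the problem (2.1), all the maps above act coordinate by coordinate, and each averaging is a one-dimensional Gaussian integral. After the coordinates are multiplied by $\sqrt n$, the equations for the parameters depend on $n$ only through $m/n$ and the proportions of the different losses.

## 3. TTMEAN algorithm

Separating the even and odd indices in (1.4) gives the following method.

**TTMEAN algorithm**

| | |
|---|---|
| *Step 1.* | Given $N$, take the scalars $c_j$ and the maps $J_j$ from Proposition 2.1. Put $x_0=J_0(0)$, $u_{-1}=0$ and $k=0$. |
| *Step 2.* | If $k=N$, return $x_N$. |
| *Step 3.* | Form $Ax_k$ and put $u_k=J_{2k+1}(c_{2k+1}u_{k-1}+Ax_k)$. |
| *Step 4.* | Form $A^Tu_k$ and put $x_{k+1}=J_{2k+2}(c_{2k+2}x_k-A^Tu_k)$. |
| *Step 5.* | Increase $k$ by one and return to Step 2. ■ |

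We write **TTMEAN-S** for the same steps with the data (2.13). This version may be stopped at any iteration.

Only $x_k$ and $u_{k-1}$ are passed from one iteration to the next. Without the averaging, Steps 3 and 4 would be the proximal Arrow–Hurwicz method [2]. With constant $a$ and $b$ they would be a form of AMP [11, 12].

## 4. Convergence and optimality analysis

An *$(N,r)$-method* works in rounds $j=0,\dots,2N$. In round $j$ it selects at most $r$ vectors, from $R^n$ if $j$ is even and from $R^m$ if $j$ is odd, and receives their products with $S$. At the end it returns a point $\hat x$. All its choices are arbitrary measurable functions of $\varphi$, $\psi$, the earlier products and a random seed independent of $A$.

Two consecutive rounds make one iteration, and the last round allows a final line search. Storage and arithmetic are not restricted. TTMEAN is an $(N,1)$-method which does not use the last round.

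From now on $N$ and $D\ge2N+1$ are fixed, $n\to\infty$, and $1\le r=o(n)$. For random scalars or vectors we write $y\approx z$ if $\|y-z\|=O_P(\sqrt{r/n})$. We use two standard facts [8]. First, $\|A\|\le2+\sqrt K$ with probability tending to one. Second, a locally Lipschitz function $F$ of an $N(0,I/n)$ vector satisfies the Poincaré inequality

$$\operatorname{Var}F\le\frac1nE\|\nabla F\|^2. \tag{4.1}$$

The orthogonal projector onto a subspace $V$ is denoted by $P_V$, and $P_V^\perp=I-P_V$. The next proposition is the conditioning argument of Bolthausen [7] and of Bayati and Montanari [5].

**Proposition 4.1.** *Suppose that vectors are multiplied by $A$ or $A^T$ one after another, each being a function of the earlier products and of variables independent of $A$. Let $V\subset R^n$ and $W\subset R^m$ be their spans. Conditionally on these products and variables, $P_W^\perp AP_V^\perp$ has the law of $P_W^\perp\tilde AP_V^\perp$, where $\tilde A$ is an independent copy of $A$.*

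**Proof.** Use induction on the number of vectors. Suppose that $V$ is enlarged by a unit vector $e\perp V$. The vector $P_WAe$ is already known, so the only new information is $P_W^\perp Ae$. Under the conditional Gaussian law it is independent of $P_W^\perp AP_{V+Re}^\perp$, whose law is therefore unchanged. An enlargement of $W$ is treated symmetrically. ■

We now run the model (2.5) alongside a given $(N,r)$-method, extracting the vectors $\zeta_j$ from $A$ itself. Put $V_{-1}=V_{-2}=\{0\}$. At the beginning of round $j$, $0\le j\le D$, the vectors $\zeta_1,\dots,\zeta_j$ have been defined, and so has $\Delta_j$. Choose measurably a unit vector $e_j\perp V_{j-2}$, in the same space as $\Delta_j$, such that

$$P_{V_{j-2}}^\perp\Delta_j=\lambda_je_j,\qquad\lambda_j\ge0 .$$

Let $V_j^-$ be spanned by $V_{j-2}$ and by the components orthogonal to $e_j$ of the vectors which the method selects in this round. For $j>2N$ it selects none.

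First reveal $S$ on $V_j^-$, and let $\mathcal G_j$ be the $\sigma$-field of everything known at this moment. Then reveal $Se_j$ and put $V_j=V_j^-\oplus Re_j$. The products requested by the method are now determined. Finally, draw an independent $N(0,I/n)$ vector $\eta_j$ and define

$$\zeta_{j+1}=P_{V_{j-1}}^\perp Se_j+P_{V_{j-1}}\eta_j. \tag{4.2}$$

By Proposition 4.1, $\zeta_{j+1}$ is $N(0,I/n)$ and independent of $\mathcal G_j$. In particular the $\zeta_j$ have the joint law required in (2.5). All the subspaces have dimension $O(r)$, so the construction is possible for large $n$. The method receives exactly the answers which it would receive alone.

The following proposition is a nonlinear counterpart of the Lanczos relation.

**Proposition 4.2.** *Under assumption (ii), for consistent data and any $(N,r)$-method, the above construction satisfies*

$$S\Delta_j\approx\tau_j\zeta_{j+1}-c_{j-1}\Delta_{j-1},\qquad0\le j\le D. \tag{4.3}$$

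**Proof.** All the vectors in (2.5) are Lipschitz functions of $(\zeta_1,\dots,\zeta_D)$, with constants independent of $n$. Apply (4.1) to $\|\Delta_j\|$ and to $\zeta_j^T\Delta_j$. The gradient of the latter has norm $O(\|\zeta_j\|+\|\Delta_j\|)$. From (2.7b) and (2.7c) we obtain

$$\|\Delta_j\|\approx\tau_j,\qquad \zeta_j^T\Delta_j\approx c_{j-1}\tau_{j-1}. \tag{4.4}$$

Let $j\ge2$, and let $Z$ be a $\mathcal G_{j-1}$-measurable subspace of dimension $O(r)$. Conditionally on $\mathcal G_{j-1}$, the vector $\Delta_j$ is a Lipschitz function of $\zeta_j$, and it has mean zero by (2.7a). Applying (4.1) to its coordinates in an orthonormal basis of $Z$ gives $E\|P_Z\Delta_j\|^2=O(r/n)$. Thus

$$P_Z\Delta_j\approx0. \tag{4.5}$$

Take $Z=V_{j-2}$, and recall that this space is zero for $j=0,1$. Together with (4.4), this gives for every $j$

$$P_{V_{j-2}}\Delta_j\approx0,\qquad \Delta_j\approx\tau_je_j. \tag{4.6}$$

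For $j=0$, (4.3) follows from (4.2) and (4.6). For $j\ge1$, split $S\Delta_j$ into its components in $V_{j-1}^\perp$, in $V_{j-1}^-$ and along $e_{j-1}$.

Since $V_{j-1}$ is independent of $\zeta_{j+1}$, we have $P_{V_{j-1}}\zeta_{j+1}\approx0$. The first component is therefore
$$P_{V_{j-1}}^\perp S\Delta_j\approx\tau_jP_{V_{j-1}}^\perp Se_j=\tau_jP_{V_{j-1}}^\perp\zeta_{j+1}\approx\tau_j\zeta_{j+1}.$$

For the second component, the subspace $Z=SV_{j-1}^-$ is $\mathcal G_{j-1}$-measurable. If $j\ge2$, then $S^T=-S$ and (4.5) give
$$\|P_{V_{j-1}^-}S\Delta_j\|\le\|A\|\,\|P_Z\Delta_j\|\approx0 .$$
If $j=1$, then $V_0^-$ is independent of $A$, and $\Delta_1$ is independent of $\mathcal G_0$. Hence $E\|P_{V_0^-}A^T\Delta_1\|^2\le r\tau_1^2/n$, and the same conclusion holds.

For the third component, (4.2) shows that $Se_{j-1}-\zeta_j$ lies in $V_{j-2}$, and its norm is $O_P(1)$. By (4.6) and (4.4),
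$$e_{j-1}^TS\Delta_j=-(Se_{j-1})^T\Delta_j\approx-\zeta_j^T\Delta_j\approx-c_{j-1}\tau_{j-1}.$$
Since $\tau_{j-1}e_{j-1}\approx\Delta_{j-1}$, adding the three components gives (4.3). ■

**Proposition 4.3.** *In the setting of Proposition 4.2, let $v_j$ be generated by (1.4) and put $p_j=c_jv_{j-2}+Sv_{j-1}$. Then $p_j\approx\bar p_j$ and $v_j\approx\bar v_j$ for $0\le j\le D$.*

**Proof.** Sum (4.3) over the indices $j-1,j-3,\dots$ and use (2.6). This gives $S\bar v_{j-1}\approx\tau_{j-1}\zeta_j+\bar w_{j-2}$, that is,
$$\bar p_j\approx c_j\bar v_{j-2}+S\bar v_{j-1}.$$
The claim follows by induction on $j$, since $\|S\|=O_P(1)$ and $J_j$ is $1/\nu$-Lipschitz. ■

For *uniformly convex functions* we can now prove the main result. Its proof shows that a subgradient at $x_N$ is asymptotically orthogonal to any vector which a competing method can produce. This plays the role of the orthogonality of the conjugate gradient residual to the Krylov space.

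**Theorem 4.1.** *Let assumptions (i) and (ii) hold, fix $N$, and let $1\le r=o(n)$. Let $x_N$ be returned by TTMEAN, and define $F_N=E[\varphi(\bar v_{2N})+\psi(\bar p_{2N+1})]$ from its model. Then*

$$f(x_N)=F_N+O_P(n^{-1/2}), \tag{4.7}$$

*and the output $\hat x$ of every $(N,r)$-method satisfies*

$$f(\hat x)\ge f(x_N)+\frac\mu4\|\hat x-x_N\|^2-O_P\left(\sqrt{r/n}\right). \tag{4.8}$$

**Proof.** Take $D=2N+1$. Since $T_{2N}=\partial\varphi$, the vector $w=p_{2N}-c_{2N}v_{2N}$ belongs to $\partial\varphi(x_N)$. Since $c_D=0$, we have $J_D=\nabla\psi$, $p_D=Ax_N$ and $v_D=\nabla\psi(Ax_N)$. Thus $g=w+A^Tv_D$ is a subgradient of $f$ at $x_N$. By Propositions 4.3 and 4.2,

$$\begin{aligned}g&=-S(v_{2N+1}-v_{2N-1})-c_{2N}(v_{2N}-v_{2N-2})\\&\approx-S\Delta_D-c_{D-1}\Delta_{D-1}\approx-\tau_D\zeta_{D+1}.\end{aligned} \tag{4.9}$$

Let $h$ be the unit vector in the direction of $\hat x-\bar v_{2N}$, or zero if this difference vanishes. It is $\mathcal G_D$-measurable, while $\zeta_{D+1}$ is independent of $\mathcal G_D$. Hence $g^Th\approx0$. As $\bar v_{2N}\approx x_N$ and $\|g\|=O_P(1)$, there is a random variable $\epsilon=O_P(\sqrt{r/n})$ such that

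$$|g^T(\hat x-x_N)|\le\epsilon\,(1+\|\hat x-x_N\|). \tag{4.10}$$

Uniform convexity and the inequality $\epsilon t\le\mu t^2/4+\epsilon^2/\mu$ now give
$$f(\hat x)\ge f(x_N)+g^T(\hat x-x_N)+\frac\mu2\|\hat x-x_N\|^2\ge f(x_N)+\frac\mu4\|\hat x-x_N\|^2-\epsilon-\frac{\epsilon^2}\mu .$$
This is (4.8).

To prove (4.7), take $r=1$. The values of a convex function at two points differ by at most their distance times the larger of the norms of subgradients at these points. For $\varphi$ at $x_N$ and $\bar v_{2N}$, use $w$ and $\bar w_{2N}$. For $\psi$ at $p_D$ and $\bar p_D$, use $v_D$ and $\bar v_D$. All four vectors are $O_P(1)$, so
$$f(x_N)\approx\varphi(\bar v_{2N})+\psi(\bar p_D).$$
As a function of the $\zeta_j$, the right-hand side has gradient of norm $O(\|\bar w_{2N}\|+\|\bar v_D\|)$. By (2.6) and (2.7b) the second moment of this quantity is bounded. Now (4.1) gives (4.7). ■

Thus $F_N$ is asymptotically the optimal value after $N$ iterations, and a method which attains it must return asymptotically the same point as TTMEAN. For the distance to the minimizer $x^*$, a single algorithm is optimal for every $N$.

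**Theorem 4.2.** *Let assumptions (i) and (ii) hold, and let $1\le r=o(n)$. Let $x_k$ be generated by TTMEAN-S. For every fixed $N$ and every $(N,r)$-method with output $\hat x$,*

$$\|x_N-x^*\|^2=q-q_N+o_P(1),\qquad\|\hat x-x^*\|^2\ge q-q_N-o_P(1), \tag{4.11}$$

*where $q$ and $q_N$ are given by (2.11) and (2.12).*

**Proof.** We first show that there is a constant $C'$, independent of $k$ and $n$, such that for each fixed $k\ge1$

$$\|x_k-x^*\|\le C'\rho_0^{k/2}+o_P(1). \tag{4.12}$$

Put $x'=X(p_{2k})$ and $u'=U(p_{2k+1})$. The definitions of $X_t$ and $U_t$ give
$$\|x'-x_k\|\le\sqrt{\sigma-\sigma_{k-1}}/\nu,\qquad\|u'-u_k\|\le\sqrt{K(q-q_k)}/\nu .$$
By Proposition 4.3 and (4.4), $\|x_k-x_{k-1}\|\approx\tau_{2k}$ and $\|u_k-u_{k-1}\|\approx\tau_{2k+1}$. By (2.14), these four norms are at most $O(\rho_0^{k/2})+o_P(1)$.

The operator $(x,u)\mapsto(\partial\varphi(x)+A^Tu,\ \partial\psi^*(u)-Ax)$ is $\nu$-strongly monotone and has a zero at $(x^*,\nabla\psi(Ax^*))$. Its value at $(x',u')$ contains
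$$\left(a(x_{k-1}-x')+A^T(u'-u_{k-1}),\ \ b(u_{k-1}-u')+A(x_k-x')\right).$$
So $\|x'-x^*\|$ is at most $1/\nu$ times the norm of this vector, and (4.12) follows.

Now fix $k>N$ and take $D=2k+1$. Let $z=\bar v_{2k}-\bar v_{2N}=\sum_{i=N+1}^k\Delta_{2i}$. By (2.7) and (4.1), $\|z\|\approx\sqrt{q_k-q_N}$. Define $h$ from $\hat x-\bar v_{2N}$ as in the preceding proof. It is $\mathcal G_{2N+1}$-measurable, so (4.5) applies to each term of $z$ and gives $h^Tz\approx0$. By (4.12),
$$\|x^*-\bar v_{2N}-z\|\le C'\rho_0^{k/2}+o_P(1).$$
Since $k$ is arbitrary and $q-q_k\le4C\rho_0^k$, we conclude that
$$\|x^*-\bar v_{2N}\|^2=q-q_N+o_P(1),\qquad h^T(x^*-\bar v_{2N})=o_P(1).$$
The first relation in (4.11) follows from $x_N\approx\bar v_{2N}$. The point $\hat x$ lies in $\bar v_{2N}+Rh$, so
$$\|\hat x-x^*\|^2\ge\|x^*-\bar v_{2N}\|^2-\left(h^T(x^*-\bar v_{2N})\right)^2 .$$
This gives the second relation. ■

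For *general convex functions*, such as those of the lasso, least absolute deviations and the hinge loss, optimality holds within any prescribed tolerance.

**Theorem 4.3.** *Let assumption (ii) hold. Let $\varphi$ be closed and convex, and let $\psi$ be convex and either $K$-Lipschitz or with $L$-Lipschitz gradient. Suppose that both are deterministic and satisfy the bounds at the origin in (i). Fix $N$ and $\delta>0$, and let $1\le r=o(n)$. Then there is a recurrence (1.4) such that, for every $(N,r)$-method with output $\hat x$,*

$$f(x_N)\le f(\hat x)+\delta\,(1+\|\hat x\|^2)+O_P\left(\sqrt{r/n}\right). \tag{4.13}$$

**Proof.** Put $\varphi_\delta=\varphi+\delta\|\cdot\|^2$. In the smooth case put $\psi_\delta=\psi$. Otherwise let $\psi_\delta$ be the Moreau envelope of $\psi$ with parameter $2\delta/K^2$. Then $\psi-\delta\le\psi_\delta\le\psi$ and $\inf\psi_\delta=\inf\psi$, so the pair $(\varphi_\delta,\psi_\delta)$ satisfies (i).

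Apply TTMEAN to the corresponding function $f_\delta$. Since $f-\delta\le f_\delta\le f+\delta\|\cdot\|^2$, inequality (4.8) for $f_\delta$ gives (4.13). ■

## 5. Comparisons and discussions

The comparisons in this section are consequences of the theorems. We have not carried out numerical experiments.

**Line search methods.** Suppose that $\varphi$ is differentiable. Once $Ax_k$ and $Ad_k$ are known, so is $f$ on the whole line $x_k+Rd_k$. The next gradient then costs one product with $A^T$. Hence $N$ iterations of (1.2), of BFGS or of limited memory BFGS form an $(N,1)$-method, with a Wolfe or an exact line search. The acceleration step of TTSCAL uses only slopes along the same line, so it is included. Exact minimization over the span of $g_{k+1}$, $s_k$ and $y_k$ is covered by $r=3$. In a truncated Newton method, each Hessian-vector product counts as one iteration.

**Linear conjugate gradients.** Let $\varphi=\frac\mu2\|\cdot\|^2$ and $\psi=\frac12\|\cdot-\beta\|^2$. The maps $J_j$ are affine, so averaging does not change them. Condition (2.7c) is solved by
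$$c_{2N+1}=0,\qquad c_{2k}=\frac{m/n}{1+c_{2k+1}},\qquad c_{2k-1}=\frac1{\mu+c_{2k}} .$$
The point $x_N$ lies in the $N$-th Krylov space generated by $A^TA$ and $A^T\beta$. The conjugate gradient iterate $x_N^{CG}$, started at zero, minimizes $f$ over that space. By (4.8), $\|x_N-x_N^{CG}\|\to0$ in probability. So the output of TTMEAN reduces to that of conjugate gradients in this case.

**A strict gap.** In (2.1) take $m=n$ even, $\lambda=0$ and $\ell_i(t)=\frac12\max(\beta_i-t,0)^2$. Let $\beta_i=1$ for half of the indices and $\beta_i=0$ for the others. Take $N=1$, with parameters independent of $n$ as in Remark 2.1. Then $x_0=0$ and $x_1=-A^Tu_0/(\mu+c_2)$, where
$$u_0=E\,\nabla\psi(\tau_2\zeta_3-c_1u_0),\qquad\tau_2=\|u_0\|/(\mu+c_2).$$

Since $\nabla\psi(0)\ne0$, we have $u_0\ne0$ and $\tau_2>0$. Hence all the coordinates of $u_0$ are negative, while half of those of $\nabla\psi(0)$ vanish. These two deterministic vectors make a fixed nonzero acute angle, which $A^T$ asymptotically preserves. So $x_1$ stays at a positive distance from the line spanned by $\nabla f(0)$. By (4.8), with probability tending to one, the value of $f$ at every point of that line exceeds $f(x_1)$ by at least a positive constant. Thus a classical first step from the origin is not optimal here, even with an exact line search.

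**Rates.** By (2.14), the optimal squared error $q-q_k$ is at most $q(1+\sqrt{\mu/L})^{-2k}$, but it can be much smaller. Let $\varphi=\frac\mu2\|\cdot\|^2$ and $q\sigma>0$. Then $b=1/(a+\mu)$ and $\Phi'(\sigma)=b^2$. Since $U$ is $1/b$-Lipschitz, $\Psi'(q)\le m/(nb^2)$. Hence $\rho\le m/n$. When $m<n$, this rate holds for every loss satisfying (i), whatever the condition number.

**Scope.** The theorems count matrix products. The work of preparing and evaluating the maps $J_j$ is not counted, and Propositions 2.1 and 2.2 prove that the parameters exist without giving a procedure to compute them. Responses generated from $A$ by a hidden signal are not covered, and neither are non-Gaussian matrices. Methods which read a positive fraction of the individual rows or columns of $A$, such as full sweeps of coordinate descent, are outside the class of competitors.

## 6. Conclusions

For uniformly convex problems $\varphi(x)+\psi(Ax)$ with smooth $\psi$ and a large independent Gaussian matrix, the optimality of conjugate gradients has a nonlinear counterpart. For each fixed number of iterations, a three-term recurrence built from mean values of proximal maps reaches asymptotically the lowest value available to methods using $o(n)$ matrix-vector products. Unlimited storage and exact line searches do not improve this value. A version with constant parameters is optimal in the same sense for the distance to the minimizer. It remains open whether short recurrences stay optimal when the matrix has a general distribution of singular values or the responses depend on a hidden signal.

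## REFERENCES

[1] Andrei, N., *A three-term descent conjugate gradient algorithm using the minimization of the two-parametric quadratic model for large-scale unconstrained optimization*. Annals of the Academy of Romanian Scientists, Series on Science and Technology of Information, **8** (2015), No. 1.

[2] Arrow, K.J., Hurwicz, L., Uzawa, H., *Studies in Linear and Non-Linear Programming*. Stanford University Press, 1958.

[3] Bartz, S., Bauschke, H.H., Moffat, S.M., Wang, X., *The resolvent average of monotone operators: dominant and recessive properties*. SIAM J. Optim., **26** (2016).

[4] Bauschke, H.H., Combettes, P.L., *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[5] Bayati, M., Montanari, A., *The dynamics of message passing on dense graphs, with applications to compressed sensing*. IEEE Trans. Inform. Theory, **57** (2011).

[6] Benning, F., Döring, L., *Gradient span algorithms make predictable progress in high dimension*. J. Mach. Learn. Res., **27** (2026).

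[7] Bolthausen, E., *An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model*. Comm. Math. Phys., **325** (2014).

[8] Boucheron, S., Lugosi, G., Massart, P., *Concentration Inequalities*. Oxford University Press, 2013; and Davidson, K.R., Szarek, S.J., *Local operator theory, random matrices and Banach spaces*. In Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001.

[9] Celentano, M., Montanari, A., Wu, Y., *The estimation error of general first order methods*. Proc. COLT, 2020.

[10] Das Gupta, S., Freund, R.M., Sun, X.A., Taylor, A., *Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses*. arXiv:2301.01530.

[11] Donoho, D.L., Maleki, A., Montanari, A., *Message-passing algorithms for compressed sensing*. Proc. Natl. Acad. Sci. USA, **106** (2009).

[12] Donoho, D.L., Montanari, A., *High dimensional robust M-estimation: asymptotic variance via approximate message passing*. Probab. Theory Related Fields, **166** (2016).

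[13] El Alaoui, A., Montanari, A., Sellke, M., *Optimization of mean-field spin glasses*. Ann. Probab., **49** (2021).

[14] Hestenes, M.R., Stiefel, E., *Methods of conjugate gradients for solving linear systems*. J. Res. Nat. Bur. Standards, **49** (1952).

[15] Huang, B., Sellke, M., *Tight Lipschitz hardness for optimizing mean field spin glasses*. arXiv:2110.07847.

[16] Karimi, S., Vavasis, S.A., *Nonlinear conjugate gradient for smooth convex functions*. Math. Program. Comput., **16** (2024).

[17] Montanari, A., *Optimization of the Sherrington–Kirkpatrick Hamiltonian*. Proc. FOCS, 2019.

[18] Montanari, A., Wu, Y., *Statistically optimal first order algorithms: a proof via orthogonalization*. arXiv:2201.05101.

[19] Pedregosa, F., Scieur, D., *Average-case acceleration through spectral density estimation*. arXiv:2002.04756.

[20] Simchowitz, M., *On the randomized complexity of minimizing a convex quadratic function*. arXiv:1807.09386.

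[21] Thrampoulidis, C., Abbasi, E., Hassibi, B., *Precise error analysis of regularized M-estimators in high dimensions*. IEEE Trans. Inform. Theory, **64** (2018).

[22] Yuan, Y., Stoer, J., *A subspace study on conjugate gradient algorithms*. Z. Angew. Math. Mech., **75** (1995).
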